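# The Decidability Frontier of Strategic Timed CTL with Timed Perfect-Recall Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic Timed CTL (STCTL) asks whether a coalition has a strategy whose outcome satisfies a TCTL goal. We study it under the pointwise semantics, for perfect-information strategies that see the whole timed history. We determine exactly which timed modalities can be added to the untimed ones without losing decidability, and the boundary is not punctuality. For goals in negation normal form, a set of modalities has a decidable model checking problem if and only if its universal untils have one-sided intervals and none of its universal releases has an interval $[c,c]$ with $c>0$. Existential modalities need no restriction. We also find the exact boundary for three other classes of models: those without Zeno executions, non-blocking ones, and those in which agents may choose delays. On non-blocking models, $\forall\mathsf F_{[1,1]}$ is decidable while $\forall\mathsf F_{[1,2]}$ is not. In each of the four classes, the largest decidable fragment is 2EXPTIME-complete.

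**Keywords:** timed automata; timed games; model checking; strategy logics; decidability

## 1 Introduction

Strategic Timed CTL, introduced by Arias, Jamroga, Penczek, Petrucci and Sidoruk [5], combines the strategic operator of ATL [4] with the real-time logic TCTL [1]. A coalition's goal may mix universal and existential path quantifiers. It can therefore say both what a strategy guarantees and what it leaves possible. For example,

$$\langle\!\langle \mathit{authority}\rangle\!\rangle\,\forall\mathsf G\big(\mathsf{reg}\to(\forall\mathsf G_{[1,2]}\neg\mathsf{cast}\wedge\exists\mathsf F_{[5,5]}\mathsf{cast})\big)$$

asks for one strategy that, after every registration, rules out voting during a given period and keeps it possible exactly five time units later.

The aim of [5] was to find the most expressive timed strategic logics that can be model checked at a reasonable cost. The strategies defined there do not read clocks, and timed strategies are left for future work. In this paper we settle the question for timed strategies with perfect information and perfect recall, and for all fragments of STCTL given by a set of timed modalities. As in [5], the semantics is pointwise.

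Since [3, 14], undecidability in such logics has usually been attributed to punctual constraints. We show that they are neither necessary nor sufficient for it.

- On the models of [5], all existential modalities are decidable, punctual or not. They can be nested freely with non-punctual universal releases and one-sided universal untils. Adding any single further modality gives undecidability.
- If agents cannot block the system, punctual universal untils can be added too. Their non-punctual relaxations remain undecidable.
- If agents may choose delays, exactly two kinds of existential modality are lost.
- If the model has no Zeno executions, the whole logic is decidable.

The four maximal fragments are 2EXPTIME-complete. The first three are EXPTIME-complete when the constants in the formula are written in unary.

The difficulty is that a strategy may owe unboundedly many timed obligations at once. Our main tool uses the density of time against this. When the environment may choose a delay from an open set, there are many equivalent successors, so each existential obligation can be given a successor of its own. The remaining delays create no new fractional parts.

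**Related Work.** The closest work is that of Faella, La Torre and Murano [14]. They solve timed games with TCTL winning conditions in exponential time when timing constraints are inequalities, and prove undecidability when equality is allowed. La Torre and Napoli [17] decide finite satisfiability of TCTL without equality. In our terms, these positive results concern one-sided intervals. They use different models and the dense-tree semantics of TCTL, so our theorems do not formally contain them. Without time, the problem is closely related to module checking [16] and Game Logic [4].

For linear-time goals, relaxing punctuality makes satisfiability decidable [3], but not synthesis [8, 12]. Decidability of synthesis is usually recovered by bounding the controller's clocks [10, 13]. We put no bound on strategies.

Several ingredients of our proofs come from earlier work:

- merging non-punctual obligations, from [3, 7];
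- order-preserving maps of the time line, as in [6];
- the breakpoint idea of [20];
- bounded variability [23], on which the Zeno-free case rests;
- encodings of faulty machines in timed executions [18, 21], and the simulation of punctuality by a challenge from the other player [8].

The formulas of [8] use Boolean combinations of timed path properties, which TCTL lacks.

**Outline.** Sections 2 and 3 define the logic and its semantics. Section 4 states and proves the classification. Section 5 shows that the new fragments are more expressive than the one-sided fragment, and Section 6 covers asynchronous systems. Section 7 lists open questions.

## 2 Formulas and Models

### 2.1 Syntax of STCTL and its Interval Fragments

State formulas $\varphi$ and *goals* $\gamma$ are given by

$$\varphi::=\mathsf p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle A\rangle\!\rangle\gamma,\qquad
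\gamma::=\varphi\mid\gamma\wedge\gamma\mid\gamma\vee\gamma\mid Q\,\gamma\,\mathsf U_I\,\gamma\mid Q\,\gamma\,\mathsf R_I\,\gamma .$$

Here $A$ is a set of agents, $Q\in\{\forall,\exists\}$, and $I$ is a nonempty interval with endpoints in $\mathbb N\cup\{\infty\}$. Goals are in negation normal form. This loses nothing, since $\forall\mathsf U$ is dual to $\exists\mathsf R$, and $\exists\mathsf U$ to $\forall\mathsf R$. We omit the next operator, which [5] interprets only in untimed models. We write $\mathsf F_I\gamma$ for $\mathit{true}\,\mathsf U_I\gamma$ and $\mathsf G_I\gamma$ for $\mathit{false}\,\mathsf R_I\gamma$, and we drop the subscript $[0,\infty)$.

Every interval $I$ is of exactly one of three kinds:

- *one-sided*, if $\inf I=0$ or $\sup I=\infty$;
- a *window*, if $0<\inf I<\sup I<\infty$;
- a *point*, if $I=[c,c]$ with $c>0$.

A *modality* is an operator $Q\mathsf U_I$ or $Q\mathsf R_I$. For a set $\mathcal M$ of modalities, the fragment $\mathrm{STCTL}(\mathcal M)$ allows those in $\mathcal M$ and the four untimed ones.

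### 2.2 Continuous-Time Multi-Agent Systems

A system is a synchronous product of timed automata, one per agent [5]. Under perfect information only the product matters, so we work with it directly.

**Definition 2.1 (Model).** A *model* $M$ has finite sets of agents, locations and clocks, and an initial location. Each location has a set of propositions, an invariant, and a nonempty finite set of permitted actions for each agent. There are finitely many transitions $(s,\alpha,g,Y,s')$, where $\alpha$ is a permitted joint action, $g$ is a guard, and $Y$ is a set of clocks to reset. Guards and invariants are conjunctions of constraints $x\sim c$ and $x-y\sim c$ with $c\in\mathbb N$. A location may also have an *owner*, an agent who chooses the delay there.

The models of [5] are those without owners. Constants are written in binary unless stated otherwise. A location is *urgent* if its invariant allows no time to pass.

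A *state* consists of a location, a clock valuation satisfying its invariant, and a mode, *waiting* or *ready*. From a waiting state, any delay $\delta\ge0$ that respects the invariant leads to a ready state. From a ready state, a transition whose guard and target invariant hold leads to a waiting state. The initial state is waiting, with all clocks zero.

Two states lie in the same *region* if:

- they have the same location and mode;
- they satisfy the same clock constraints with constants up to the largest one in $M$;
- the fractional parts of all clocks are ordered alike and vanish for the same clocks.

There are exponentially many regions, and they form a time-abstract bisimulation [2].

## 3 Semantics

### 3.1 Timed Strategies

A *history* $h$ is a finite path, recorded as its states and delays. The sum of its delays is $\mathit{time}(h)$.

**Definition 3.1 (Strategy, outcome).** A *strategy* $\sigma$ for a coalition $A$ assigns a permitted action for each agent of $A$ to every history ending in a ready state. It also assigns an admissible delay to every history ending in a waiting state whose owner is in $A$. The *outcome* of $\sigma$ from a state $q$ is the tree of all histories from $q$ that are consistent with $\sigma$.

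A *run* is an infinite path whose total delay is infinite, as usual for TCTL. The executions of [5] need not diverge. All our statements and proofs remain valid if every infinite path counts as a run.

### 3.2 Semantics of STCTL

Propositions and Boolean connectives are interpreted as usual. We put $q\models\langle\!\langle A\rangle\!\rangle\gamma$ if $\gamma$ holds at the root of the outcome from $q$ of some strategy for $A$.

A state formula holds at a node of the outcome if it holds in the node's last state. The quantifiers $\forall$ and $\exists$ at a node $h_0$ range over the runs $h_0,h_1,\dots$ of the outcome. Put $t_m=\mathit{time}(h_m)-\mathit{time}(h_0)$. Such a run satisfies

- $\psi_1\mathsf U_I\psi_2$ if, for some $m$ with $t_m\in I$, $\psi_2$ holds at $h_m$ and $\psi_1$ holds at all $h_l$ with $l<m$;
- $\psi_1\mathsf R_I\psi_2$ if, for every $m$ with $t_m\in I$, $\psi_2$ holds at $h_m$ or $\psi_1$ holds at some $h_l$ with $l<m$.

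As in [5], formulas are thus evaluated before and after each delay. We have fixed two conventions. First, nested path quantifiers range over subtrees, so the strategy keeps its history. This is the reading under which [5] relates the logic to module checking and TCTL games. Second, a path from a ready state starts with an action.

### 3.3 Classes of Models

We consider four classes.

- *General*: all models.
- *Standard*: models without owners.
- *Non-blocking*: standard models in which the environment can force a run from every reachable waiting state. That is, it can choose each delay, and then a transition for whichever permitted joint action the agents pick, so that the resulting path is always a run.
- *Zeno-free*: models, with or without owners, in which every infinite path from the initial state has infinite total delay.

## 4 Model Checking Results

The model checking problem asks whether a state formula holds in the initial state. Table 1 gives the classification.

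| Modality | Interval | Zeno-free | Non-blocking | Standard | General |
|---|---|---|---|---|---|
| any | one-sided | yes | yes | yes | yes |
| $\forall\mathsf U$ | window | yes | **no** | **no** | **no** |
| $\forall\mathsf U$ | point | yes | yes | **no** | **no** |
| $\forall\mathsf R$ | window | yes | yes | yes | yes |
| $\forall\mathsf R$ | point | yes | **no** | **no** | **no** |
| $\exists\mathsf U$ | window | yes | yes | yes | yes |
| $\exists\mathsf U$ | point | yes | yes | yes | **no** |
| $\exists\mathsf R$ | window | yes | yes | yes | **no** |
| $\exists\mathsf R$ | point | yes | yes | yes | yes |

*Table 1: The modalities allowed in each class of models.*

**Theorem 4.1.** *Fix one of the four classes and a set $\mathcal M$ of modalities, and consider model checking $\mathrm{STCTL}(\mathcal M)$ on that class.*

1. *If some modality of $\mathcal M$ is not allowed by Table 1, the problem is undecidable. This holds already for two agents, two clocks and one strategic operator.*
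2. *Otherwise the problem is in 2EXPTIME. It is 2EXPTIME-complete when $\mathcal M$ consists of all allowed modalities.*
3. *In case 2, for the non-blocking, standard and general classes, the problem is EXPTIME-complete if the constants of the formula are written in unary.*

Sections 4.1–4.4 prove parts 2 and 3, and Section 4.5 proves part 1.

### 4.1 The Obligation Game

Fix a model $M$ and a formula $\langle\!\langle A\rangle\!\rangle\gamma$. We treat the maximal state subformulas of $\gamma$ as *atoms* and assume that their truth in reachable states depends only on the region. Let $C\ge1$ bound the finite endpoints in $\gamma$. We add a clock $z$ that starts at $0$ and is never reset, and let $k$ be the number of clocks including $z$.

An *obligation* is a pair $(\chi,J)$. Its *type* $\chi$ is a subformula $Q\psi_1\mathsf U_I\psi_2$ or $Q\psi_1\mathsf R_I\psi_2$ of $\gamma$. Its interval $J\subseteq[0,\infty)$ may be empty and may have real endpoints, the finite ones being at most $C$. The obligation is *true* at a node if $\chi$ holds there with $J$ in place of $I$. It is universal or existential according to $Q$.

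There is one more existential obligation, $\mathsf{run}$, which has a type of its own. It is true at a node if some run starts there.

A *position* is a state together with a finite list of obligations. Its *phases* are $0$ and the fractional parts of the following numbers:

- $-v(x)$ for each clock $x$, where $v$ is the current valuation;
- the finite endpoints of the intervals $J$.

A delay is *critical* if its fractional part is a phase.

**Definition 4.2 (The game $G_N$).** Prover and Refuter start from a state with no obligations. Each round has four steps.

1. **Claim.** Prover names a set $\Lambda$ of subformulas of $\gamma$, which must contain $\gamma$ in the first round. Atoms in $\Lambda$ must hold in the current state. With a conjunction, $\Lambda$ must contain both conjuncts, and with a disjunction, some disjunct. For each temporal $\chi\in\Lambda$ with interval $I$, the obligation $(\chi,I)$ is added.

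2. **Check.** An until obligation is *met* if $0\in J$ and $\psi_2\in\Lambda$. Otherwise it is *broken* if $\psi_1\notin\Lambda$ or $J=\emptyset$. A release obligation is *broken* if $0\in J$ and $\psi_2\notin\Lambda$. Otherwise it is *met* if $\psi_1\in\Lambda$ or $J=\emptyset$.

   Universal obligations that are met or broken are deleted. Existential ones that are met turn into $\mathsf{run}$. If an existential one is broken, Prover loses.

3. **Compress.** Prover may apply the following operations repeatedly.
   - *Merge* two obligations of the same type. The new interval is the intersection for an until, and the convex hull for a release.
   - *Forget* a nonzero phase that belongs to no clock, provided that all obligations contributing it have the form $(\exists\psi_1\mathsf R_I\psi_2,\{d\})$. These obligations turn into $\mathsf{run}$.

   She loses if more than $N$ obligations remain.

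4. **Move.** There are three cases.
   - In a ready state, Prover picks the actions of $A$ and assigns a compatible successor state to each existential obligation. Refuter picks a compatible successor, and the obligations assigned to it follow.
   - In a waiting state with an owner in $A$, Prover picks the delay, and all obligations follow.
   - In any other waiting state, Prover treats each existential obligation in one of two ways: she assigns it an admissible critical delay, or declares it *loose*. Refuter may pick any admissible delay, and then the obligations assigned to it follow. Or he may pick a loose obligation. Then Prover picks an admissible non-critical delay, and that obligation follows.

   Universal obligations always follow, and existential ones that do not follow are dropped. A delay $\delta$ replaces each $J$ by $(J-\delta)\cap[0,\infty)$.

A player who cannot move loses. A *thread* is the sequence of forms that one obligation takes through the rounds, and it ends when the obligation is deleted or dropped. Prover wins an infinite play if both of the following hold.

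- **(W∀)** If the play is a run, then no universal obligation is broken and no thread of universal untils is infinite.
- **(W∃)** No infinite thread remains an existential until forever. If some existential thread is infinite, then the play is a run.

**Lemma 4.3.** *The winner of $G_N$ from a state depends only on its region. It can be computed in time $2^{\mathrm{poly}(|M|+|\gamma|+N)}$.*

*Proof.* Call two positions equivalent if:

- their states lie in the same region and their lists have the same types;
- corresponding intervals are both empty, or have the same open and closed ends and the same integer parts of endpoints;
- corresponding phases are ordered alike, including equalities.

For equivalent positions, choose an increasing bijection $\theta$ of $\mathbb R$ with $\theta(t+1)=\theta(t)+1$ that maps each phase to the corresponding one. The delay $\delta$ is admissible, or critical, exactly when $\theta(\delta)$ is. The two delays lead to equivalent positions, and one increases $\lfloor z\rfloor$ exactly when the other does. All other choices can be copied literally. So equivalence is a bisimulation of the game.

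The quotient has $2^{\mathrm{poly}(|M|+|\gamma|+N)}$ positions and moves. For the moves, note that a round assigns at most $N$ delays, and that beyond the largest constant the integer part of a delay serves only to tell delays apart.

Label each round with the map from obligations to their continuations, and with their types. Add two bits, recording whether a universal obligation was broken and whether $\lfloor z\rfloor$ increased. Time diverges exactly when the second bit is set infinitely often. A Büchi automaton with $O(N)$ states can guess an infinite thread of a given kind, so the winning condition is a fixed Boolean combination of such automata.

By determinisation and latest appearance records [22], the condition is recognised by a deterministic parity automaton with $2^{\mathrm{poly}(N)}$ states and $\mathrm{poly}(N)$ priorities. The product parity game can be solved within the stated time. ∎

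We use one consequence of this proof. All delays sufficiently close to an admissible non-critical delay are admissible and non-critical, and they lead to equivalent positions with the same round label. So Prover may *perturb* every non-critical delay that her winning strategy prescribes. She still wins by copying the strategy through the bisimulation.

### 4.2 From Winning the Game to a Strategy

**Lemma 4.4.** *If Prover wins $G_N$ from a reachable state $q$, then $q\models\langle\!\langle A\rangle\!\rangle\gamma$.*

*Proof.* We build a strategy from the root down. To each node $h$ of its outcome we attach a play prefix in which Prover follows her winning strategy up to perturbation. Let $\Lambda(h)$ be her claim at $h$.

The coalition makes Prover's choices of actions and delays. The children of a ready node correspond to Refuter's choices.

Consider a waiting node without an owner in $A$. For each loose obligation, take the delay with which Prover would answer if Refuter picked it. Perturb these finitely many delays so that they are pairwise distinct. The child reached by one of them continues the play in which Refuter picked that obligation. Any other child continues the play in which he picked its delay.

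We impose one more condition on perturbations. Suppose that $(\chi,\{d\})$ is forgotten at $h$. From then on, no non-critical delay chosen by Prover, in either kind of waiting state, may lead to a time congruent to $\mathit{time}(h)+d$ modulo $1$. At each node this excludes finitely many values in a neighbourhood, so the condition can be met.

Every infinite branch now carries a play won by Prover. A universal obligation that remains after compression follows to all children. An existential one follows to exactly one child.

We show by induction on subformulas that every member of $\Lambda(h)$ holds at $h$. Only the temporal cases need an argument. Let $\chi\in\Lambda(h)$ have interval $I$, and follow the thread of $(\chi,I)$.

If $\chi$ is universal, take any run from $h$. By (W∀), the thread is not broken along this run, and if it is an until it is eventually met. If $\chi$ is existential, the thread determines an infinite branch. By (W∃), this branch is a run, and an until is eventually met on it. The thread is never broken. In both cases it remains to check the path formula on this run. Write $I_t=(I-t)\cap[0,\infty)$, where $t$ is the time elapsed since $h$.

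*Until.* The interval of the thread is always contained in $I_t$. So $t\in I$ at the node where the obligation is met, and $\psi_2$ is claimed there. At all earlier nodes $\psi_1$ is claimed, since the obligation was neither met nor broken.

*Release.* Until the obligation is met or forgotten, its interval contains $I_t$. Up to and including that node, $\psi_2$ is therefore claimed whenever $t\in I$. If the obligation is met, then either $\psi_1$ is claimed or $I_t$ is empty, so nothing more is required.

Suppose instead that it is forgotten at a node $h'$, with interval $\{d\}$. It suffices to show that no later node of the branch has time $u=\mathit{time}(h')+d$. Measure phases in absolute time, by adding the current time modulo $1$. After the forgetting, the fractional part of $u$ is not a phase.

The set of phases gains an element only through a non-critical delay, namely the fractional part of the time reached. Every non-critical delay on the branch of an existential thread is chosen by Prover, and so avoids the fractional part of $u$. This value is therefore never a phase again. The fractional part of the current time is always a phase, so no node has time $u$. ∎

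### 4.3 From a Strategy to Winning the Game

Suppose that $\gamma$ holds at the root of the outcome of $\sigma$ from a reachable state. Prover plays *truthfully* if she walks down this outcome as follows.

- She claims all subformulas that hold at the current node, and makes the choices of $\sigma$.
- She keeps a witnessing run for each existential obligation and sends the obligation along it. Where the rules ask for an assignment of delays, she declares it loose exactly when the next delay of its witness is non-critical.
- She classifies obligations as *young* or *old*. Those just added, or just turned into $\mathsf{run}$, are young. After compression, if a type has no old obligations, all its young ones become old.
- She merges only young obligations, and only when the result is true. The result is young and, if existential, receives a witness.

All obligations are then true at the current node. Indeed, a true universal obligation that is neither met nor broken stays true, after the shift, at every child. A true existential obligation is never broken. If it is not met, it stays true along its witness. If it is met or forgotten, its witness also witnesses $\mathsf{run}$.

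**Lemma 4.5.** *Prover wins every truthful play in which she respects the bound $N$.*

*Proof.* She can always move. A true universal obligation is broken only at a node from which no run starts, and a play through such a node is not a run.

An infinite thread eventually has a fixed type. We claim that some obligation of that type is eventually old forever. Otherwise the given thread stays young, so from some point on no obligation of that type becomes old. The finite set of old obligations of that type then never empties, so one of them stays forever. This proves the claim.

That obligation is never merged, so it expresses a fixed requirement that was true when it became old. If it is existential, the play follows its witness and is therefore a run. If it were an existential until, it would be met on that witness. If it were a universal until and the play a run, it would also be met. This proves (W∀) and (W∃). ∎

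**Lemma 4.6.** *Suppose that Table 1 allows all modalities of $\gamma$ for a class containing $M$. Then Prover can play truthfully within a computable bound $N$. For the non-blocking, standard and general classes, $N$ is polynomial in $k$, $|\gamma|$ and $C$. For the Zeno-free class, it is exponential in $|M|+|\gamma|$.*

*Proof.* The old obligations of a type were all young together after some compression. So it suffices to bound, for each type, the number of young obligations after compression. Prover always merges identical young obligations, which leaves at most one young $\mathsf{run}$. Consider a type with interval $I$.

**(a) One-sided intervals.** If $\sup I=\infty$, all intervals $J$ are final segments of $[0,\infty)$ and form a chain under inclusion. If $\inf I=0$, every nonempty $J$ has infimum $0$. These intervals form two chains, according to whether they contain $0$. Merging two nested intervals returns one of them, so the result is true. At most two obligations remain.

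**(b) $\forall\mathsf R$ and $\exists\mathsf U$ with a window.** Let $I$ have endpoints $a<b$. In absolute time, and before truncation, an obligation added at time $t$ has the interval $t+I$. Group obligations by the slice $[j/2,(j+1)/2)$ in which they were added, and merge within groups. (When identical obligations from different groups are merged, keep either one.)

Since $b-a\ge1$, all intervals of group $j$ contain $\mu=(j+1)/2+a$, and merging preserves this. Obligations with empty $J$ do not survive the check, so at most $2C+1$ groups are present.

For $\forall\mathsf R$, the hull of two intervals containing $\mu$ is their union. The merged obligation is true, and one obligation per group remains.

For $\exists\mathsf U$, each witness fulfils its obligation at some absolute time. Among three obligations of a group, two have these times on the same side of $\mu$. By convexity, the time nearer to $\mu$ lies in both intervals, so their merge is true. At most two obligations per group remain.

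**(c) $\forall\mathsf U$ with a point, in a non-blocking model.** Let $(\chi,\{d\})$ be true at a waiting node with valuation $v$. We claim that $d$ is congruent modulo $1$ to $0$ or to some $-v(x)$.

Suppose not. There is a strictly increasing map $e:\mathbb R\to\mathbb R$ with $e(t+1)=e(t)+1$ that fixes $0$ and all $-v(x)$, and whose range omits $d$. For example, for a small $\varepsilon$, compress $[d-\varepsilon,d+\varepsilon)$ into $[d-\varepsilon,d)$, do the same for its integer translates, and fix everything else.

Apply $e$ to the times of a path from this node. The result is a path with the same transitions, because $t-t'\sim c$ is equivalent to $e(t)-e(t')\sim c$ for integers $c$. Divergence is preserved too.

Let the environment force a run in an auxiliary play. In that play the coalition acts as $\sigma$ does on the image of the play under $e$, and the other agents act arbitrarily. The image is a run of the outcome with no node at relative time $d$. This contradicts the truth of the obligation and proves the claim.

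So there are at most $(k+1)(C+1)$ distinct obligations of this type at a waiting node. A ready node inherits those of its parent and adds at most one.

**(d) The remaining existential types, in a model without owners.** Cases (a)–(c) give a bound $N_\forall$ on the number of universal obligations after compression. We claim that no position has more than $K=k+2N_\forall+3$ phases.

This holds initially. Claims, checks, merges and clock resets create no phase, because $0$ is already one. A critical delay rotates the existing phases and brings one of them to $0$, so their number does not grow. After a non-critical delay, at most one existential obligation is left, so there are at most $1+k+2(N_\forall+1)=K$ phases.

Each finite endpoint therefore has at most $K(C+1)$ possible values. Each type has $O(K^2C^2)$ distinct obligations.

**(e) $\exists\mathsf R$ with a point, in a general model.** The types that are not of this form fall under (a) and (b), which bound their obligations by some $N'$. Prover compresses those first. She then forgets every phase that she can, and merges the young $\mathsf{run}$ obligations. Each remaining point obligation has phase $0$, or shares its phase with a clock or with one of the $N'$ others. So each point type has at most $(k+1+2N')(C+1)$ distinct obligations.

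**(f) Any window or point, in a Zeno-free model.** Let $R$ be the number of regions of $M$ extended with one extra clock. A path of duration less than $1$ from a reachable state has at most $R$ states. Otherwise, with the extra clock starting at $0$, some region would repeat while that clock is below $1$. By bisimulation the cycle could be repeated forever, giving an infinite path of finite duration.

Surviving obligations were added within the last $C$ time units. So each type has at most $R(C+1)$ of them.

These cases cover all allowed entries of Table 1. ∎

### 4.4 Model Checking the Decidable Fragments

> **Algorithm 1.** Process the subformulas $\langle\!\langle A\rangle\!\rangle\gamma$ bottom up.
> - Compute the bound $N$ of Lemma 4.6.
> - Solve $G_N$ from every region.
> - Treat the subformula as an atom that holds in the regions won by Prover.

*Proof of Theorem 4.1, parts 2 and 3.* By Lemmas 4.3–4.6 and induction, Algorithm 1 is correct on all reachable states. The bound $N$ is at most exponential, and under the hypotheses of part 3 it is polynomial. Lemma 4.3 gives the upper bounds.

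EXPTIME-hardness follows from countdown games [15]. In such a game one player picks a duration, the other picks a move of that duration, and the first tries to reach a given total exactly. This is a non-blocking two-clock model with forced delays and the formula $\langle\!\langle1\rangle\!\rangle\forall\mathsf F\,\mathsf{win}$.

For 2EXPTIME-hardness, take an alternating Turing machine that works in exponential space [9]. Assume that existential and universal steps alternate, that each configuration has two successors indexed by a bit $e$, and that halting configurations repeat. Write configurations as words of exponential length $L$ that begin and end with $\#$. Each symbol of the $e$-successor is a function $\mathit{next}_e(w_1,w_2,w_3)$ of the three symbols around the same place, with $\mathit{next}_e(w_1,\#,w_3)=\#$.

The model outputs one symbol at each integer time. The first $L$ symbols spell the initial configuration, and agent 1 chooses the others. A second clock divides the output into blocks of length $L$. At the start of each block, agents 1 and 2 take turns to choose the bit $e$.

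Each output passes through an urgent location labelled with the last three symbols, initially padded with $\#$, and the current bit. Let $\mathsf{other}_w$ hold at outputs of symbols different from $w$, and let $\mathsf{accept}$ hold at outputs of the accepting state. Consider the goal

$$\forall\mathsf F\,\mathsf{accept}\ \wedge\ \forall\mathsf G\bigwedge_{w_1,w_2,w_3,e}\Big(\langle w_1,w_2,w_3,e\rangle\to\forall\mathsf G_{[L-1,L)}\neg\mathsf{other}_{\mathit{next}_e(w_1,w_2,w_3)}\Big).$$

Its second conjunct says that each block is the chosen successor of the previous one. So agent 1 can enforce the goal exactly when the machine accepts. The model has polynomial size and belongs to all four classes. ∎

*Remark.* A modality that is not in the scope of another modality of the same goal may have any interval. Prover needs to claim it only in the first round, so it contributes one obligation. The upper bounds therefore survive the addition of all operators of timed ATL.

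### 4.5 Model Checking the Undecidable Fragments

A *counter machine* has finitely many control states, some of them accepting, and transitions labelled $\mathit{inc}_i$, $\mathit{dec}_i$ or $\mathit{zero}_i$. Computations start in an initial state with all counters zero. In a *lossy* computation the counters may decrease spontaneously before and after each step. In a *gainy* computation they may increase. We use two undecidable problems.

- **(L)** Does every infinite lossy computation visit accepting states infinitely often?
- **(G)** Does some infinite gainy computation visit accepting states infinitely often?

Problem (G) is undecidable by [11, Theorem 2.9(b)].

For (L), Mayr [19] proves it undecidable whether a lossy counter machine terminates from every configuration. Given such a machine, add a new initial state and make it the only accepting state. Give it a loop $\mathit{inc}_i$ for each counter and a transition $\mathit{inc}_1$ to each old state. Then (L) holds exactly when the original machine terminates from every configuration.

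We may assume that every control state has an outgoing transition, by adding a sink that is accepting for (L) and rejecting for (G).

**The model.** Fix a window or point $I$ with endpoints $0<a\le b$. Every execution has a *heartbeat*: an event at each integer time, and another strictly between any two consecutive integers.

The *main part* of an execution is divided into rows $[ja,(j+1)a)$. At time $ja$ a transition $\tau_j$ of the machine is chosen, so that $\tau_0,\tau_1,\dots$ is a path from its initial state. The choice is made in an urgent location, labelled $\mathsf{acc}$ if the current control state is accepting.

In $(ja,ja+1)$, after the heartbeat event, comes a sequence of *tokens*. Each token belongs to a counter, occupies a closed time span $[u',u]$, and has a *mark* at a time $t$. If $I$ is a window, then $u'<t<u$. If $I$ is a point, then $u'=t=u$. The spans are disjoint. Between tokens, an event before time $ja+1$ opens another token, and the heartbeat at time $ja+1$ ends the sequence.

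A token is an *input*, an *output*, or both. Inputs represent the counters before $\tau_j$, and outputs represent them afterwards. Every token is both, subject to these rules:

- for $\mathit{inc}_i$, exactly one $i$-token is only an output;
- for $\mathit{dec}_i$, exactly one $i$-token is only an input;
- for $\mathit{zero}_i$, there are no $i$-tokens.

Tokens that violate these rules are not permitted. A mark is an urgent location, labelled $\mathsf{in}_i$ or $\mathsf{out}_i$, or both, as appropriate.

An execution can leave the main part in two ways. It leaves at time $ja+1$ if the special token required by $\tau_j$ is missing. It also leaves if an *$i$-probe* is launched, which is possible at the end $u$ of an input $i$-token. Afterwards $\mathsf{off}$ holds forever and only a heartbeat remains, counted from the moment of leaving. These locations have no owners.

Finally we define a proposition $\mathsf{hole}_i$ and a goal $\mathit{Hit}_i$.

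- If $I$ is a point, $\mathsf{hole}_i$ labels an urgent first location of each $i$-probe, and $\mathit{Hit}_i=\exists\mathsf F_I\,\mathsf{hole}_i$.
- If $I$ is a window, $\mathsf{hole}_i$ labels the locations inside $i$-tokens. It also labels those of an $i$-probe up to its heartbeat event at time $u+b-a$. Here $\mathit{Hit}_i=\exists\mathsf G_I\,\mathsf{hole}_i$.

A deterministic timed automaton with two clocks implements all this. One clock measures the current time unit, and the other the time since the last event. We give this automaton to agent 2, and give agent 1 a single local state. The reductions differ in whose action determines each choice.

**Lemma 4.7.** *Let $h$ be a node of an outcome, at a mark with time $t$.*

1. *If an $i$-probe is launched below $h$ from a token whose mark is at time $t+a$, then $\mathit{Hit}_i$ holds at $h$.*
2. *Suppose that time diverges on all infinite branches. If $\mathit{Hit}_i$ holds at $h$, then an $i$-probe is launched below $h$ from a token whose span contains $t+a$.*

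*Proof.* Every launched probe extends to a run. For a point, both claims are then immediate.

For a window, consider a divergent branch and the times at which it has a node not labelled $\mathsf{hole}_i$. Consecutive events are less than $1$ apart, and tokens last less than $1$. So these times are less than $1$ apart, with one exception: an $i$-probe from a token $[u',u]$ leaves the gap $(u',u+b-a)$.

Since $I$ has length at least $1$, the branch satisfies $\mathsf G_I\mathsf{hole}_i$ from $h$ exactly when $t+I$ lies in such a gap. This implies $u'\le t+a\le u$, and is implied by $u'<t+a<u$. ∎

Both kinds of computation can be encoded by *exact copying*. A token that survives from one row to the next is repeated exactly $a$ time units later, and additional tokens are put in unused space. There is always room, because each row has finitely many closed spans in an open interval.

**Theorem 4.8.** *On non-blocking models, model checking is undecidable with any one modality $\forall\mathsf U_I$ where $I$ is a window, or $\forall\mathsf R_I$ where $I$ is a point.*

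*Proof.* There are no owners. Agent 2 chooses the transitions and the kinds of tokens, and agent 1 decides whether to launch probes. The model is non-blocking, since the environment can finish the current token and never open another. Consider

$$\langle\!\langle1\rangle\!\rangle\Big(\forall\mathsf G\bigwedge_i(\mathsf{out}_i\to\neg\mathit{Hit}_i)\ \wedge\ \forall\mathsf G\,\forall\mathsf F(\mathsf{acc}\vee\mathsf{off})\Big).$$

Here $\neg\mathit{Hit}_i$ is $\forall\mathsf F_I\neg\mathsf{hole}_i$ for a window and $\forall\mathsf G_I\neg\mathsf{hole}_i$ for a point. We show that the formula holds exactly when (L) does.

Suppose that some infinite lossy computation visits accepting states only finitely often. Encode it by exact copying, so that every input token is a copy of an output token. A strategy that never probes along this execution violates the second conjunct. A strategy that does probe violates the first, by Lemma 4.7(1).

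Now suppose that (L) holds. Let agent 1 probe an input $i$-token $[u',u]$ exactly when no output $i$-token has its mark in $[u'-a,u-a]$.

On a branch that stays in the main part, row $0$ has no inputs. Since spans are disjoint, the inputs of each later row inject into the outputs of the previous row, counter by counter. So each row has at most one token more than the previous one, and time diverges on all infinite branches.

The runs that stay in the main part encode lossy computations, so the second conjunct holds. The first holds by Lemma 4.7(2) and the choice of probes. ∎

**Theorem 4.9.** *On general models, model checking is undecidable with any one modality $\exists\mathsf R_I$ where $I$ is a window, or $\exists\mathsf U_I$ where $I$ is a point.*

*Proof.* Agent 1 now owns the locations of the main part and chooses the transitions and tokens. Agent 2 decides on probes. We add a dummy counter $0$, which the machine never uses, and require a $0$-token between any two other tokens of a row. Consider

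$$\langle\!\langle1\rangle\!\rangle\Big(\forall\mathsf G\bigwedge_{i\ge0}(\mathsf{out}_i\to\mathit{Hit}_i)\ \wedge\ \forall\mathsf G\,\forall\mathsf F(\mathsf{acc}\vee\mathsf{off})\ \wedge\ \exists\mathsf G\neg\mathsf{off}\Big).$$

If (G) holds, agent 1 plays an accepting gainy computation by exact copying and adds dummy tokens where needed. Every output token is copied, so the goal holds by Lemma 4.7(1).

Conversely, take a strategy that enforces the goal. The nodes of its outcome that lie in the main part form a single branch. By the last two conjuncts, this branch is infinite and has infinitely many accepting rows. In particular, time diverges on all infinite branches.

By Lemma 4.7(2), each output $i$-token with mark $t$ is matched in the next row by an input $i$-token whose span contains $t+a$. For $i\ne0$ this matching is injective. Indeed, suppose that one span contained $t_1+a$ and $t_2+a$. It would also contain $t+a$ for the mark $t$ of a dummy token between $t_1$ and $t_2$. But $t+a$ lies in the span of a dummy token, and spans are disjoint.

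So the counters can only grow between rows, and the branch encodes an accepting gainy computation. ∎

**Theorem 4.10.** *On standard models, model checking is undecidable with any one modality $\forall\mathsf U_I$ where $I$ is a point.*

*Proof.* Use the model without owners or probes, and let agent 1 make all choices. Give it one more action, *veto*, whose transitions have an unsatisfiable guard. Consider

$$\langle\!\langle1\rangle\!\rangle\Big(\forall\mathsf G\bigwedge_i(\mathsf{out}_i\to\forall\mathsf F_I\,\mathsf{in}_i)\ \wedge\ \forall\mathsf G\,\forall\mathsf F\,\mathsf{acc}\ \wedge\ \exists\mathsf G\neg\mathsf{off}\Big).$$

If (G) holds, agent 1 fixes an encoding of an accepting gainy computation by exact copying. It vetoes after every delay that deviates from this encoding. The encoding is then the only run of the outcome, and the goal holds.

Conversely, if the goal holds, some run stays in the main part. It has infinitely many accepting rows, and each output token is followed exactly $a$ time units later by an input token of the same counter. So it encodes an accepting gainy computation. ∎

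Non-blocking models are standard, and standard models are general. Theorems 4.8–4.10 therefore cover every negative entry of Table 1, which completes the proof of Theorem 4.1.

## 5 Expressivity Results

The maximal decidable fragments cannot be rewritten using one-sided intervals alone.

**Proposition 5.1.** *For every window or point $I$, there are two Zeno-free, non-blocking models that disagree on $\langle\!\langle\emptyset\rangle\!\rangle\exists\mathsf F_I\,\mathsf p$ but satisfy the same formulas with one-sided intervals.*

*Proof.* Let $I$ have endpoints $a\le b$. Both models have one agent, one action and one clock. The initial location can be left after a delay $d\in D$, resetting the clock. An urgent location labelled $\mathsf p$ follows, and then an unlabelled loop of period $1$. Take $D=(0,a)\cup(b,b+1)$ in the first model and $D=(0,b+1)$ in the second. Only the second satisfies the given formula.

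All runs of both models agree except for the first delay. So their corresponding non-root nodes satisfy the same formulas. At the roots we argue by induction on the formula. For a one-sided interval, the truth of an until or release on the run with first delay $d>0$ is monotone in $d$, in one direction or the other. Each first delay of the second model lies between two first delays of the first. So the additional runs change the value of neither path quantifier. ∎

Each maximal fragment contains the one-sided fragment and allows $\exists\mathsf U$ with windows. It therefore has strictly greater distinguishing and expressive power.

## 6 The Asynchronous Case

In the asynchronous models of [5], a transition is labelled with a single action shared by some of the agents. It is compatible with a coalition's choice if all participating members of the coalition have chosen that action.

Sections 4.1–4.3 use only one fact about actions: the coalition's choice selects a set of outgoing transitions from a finite family determined by the location. This is true of asynchronous models too. Hence all upper bounds of Theorem 4.1 hold for them. In the definition of non-blocking models, the environment then picks a transition compatible with the choices of all agents.

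## 7 Conclusions and Future Work

For timed strategies with perfect information and perfect recall, and under the pointwise semantics, each of our four classes of models has a unique largest decidable set of STCTL modalities. Membership in this set depends on the path quantifier, on the temporal operator, and on who controls the passage of time. In particular, the possibility of an event at an exact time can be verified whenever agents do not choose the delays.

Three questions remain. The first is the corresponding classification under the continuous semantics, where a single delay can create infinitely many obligations. The second is whether any of the two-sided modalities stay decidable under useful forms of imperfect information. The third is whether the obligation game has an efficient zone-based implementation.
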